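# On Robust Multiclass Learnability with Bounded Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu and Liu showed that an $\ell_p$ adversary does not change the Natarajan dimension of linear multiclass predictors, whatever its radius. Their proof moves the inputs arbitrarily far from the origin. We determine the adversarial Natarajan dimension (AN-dimension) when the inputs lie in the unit ball. For $k$ classes, small radius $r$, dimension $d\gtrsim\ln k$ and fixed $1<p<\infty$, it is of order $k\min\{d,\,r^{-\max\{2,\,p/(p-1)\}}\}$. For $p=\infty$ and large $d$, it is of order $k\ln d/r^2$. No logarithm of $k$ appears, although the weights are unconstrained. The upper bound extends to all norms with power-type smoothness, and its proof uses a weak-type inequality for electrical flows. In contrast, the adversarial graph dimension remains $\Omega(dk)$. Finally, we determine the optimal mistake bound for $p\ge2$ in high dimension, which is larger by an additive $k\ln k$, and derive dimension-free guarantees for robust learning.

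## 1 Introduction

The radius of an adversary is meaningful only relative to the size of the data. Images lie in a cube, and learned features are often normalized to a ball. A prediction that survives every perturbation of such an input has a geometric margin, so robustly fitting arbitrary labels should become harder as the radius grows.

Xu and Liu [1] measure this capacity by the AN-dimension. For linear predictors with $k$ classes on $\mathbb R^d$, they prove that it equals the Natarajan dimension, which is of order $dk$, for every radius. The radius disappears because a shattered set can be dilated until the perturbations are negligible. This raises two questions. What is the AN-dimension when the inputs are bounded? And once it no longer depends on $d$, does it grow with the $k$ classes or with the $\binom k2$ decision boundaries?

The difficulty is that robustness gives each boundary its own normalization. The predictor with weights $w_1,\dots,w_k$ assigns the label $i$ to the whole ball of radius $r$ around $x$ only if
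$$\langle w_i-w_j,x\rangle\ \ge\ r\|w_i-w_j\|_*\qquad\text{for all }j. \tag{1}$$
The lengths $\|w_i-w_j\|_*$ may differ by arbitrary factors, and they may change from one labeling to the next.

We show that the growth is nevertheless exactly linear in $k$. We view a shattered set as a multigraph on the labels, and use flows in this graph to construct a labeling that no predictor fits robustly (Section 3). Matching lower bounds for $\ell_p$ adversaries follow in Section 4. We then show that the adversarial graph dimension (AG-dimension) stays large on bounded inputs (Section 5), and study mistake bounds and sample complexity (Section 6).

**Related work.** For $k=2$, the problem is that of shattering by linear functionals with a margin, which is well understood [2, 3, 4, 5]. Applying those results to each pair of labels costs a factor $\binom k2$. For the Euclidean norm, random projection [6] gives $O(kr^{-2}\ln(k/r))$. The multiclass margin bounds of [7, 8] and the adversarial bounds of [9] measure score differences against one common bound on the weights, which (1) does not provide. In the binary case, [10] shows that the AN-dimension governs the number of labels needed for semi-supervised robust learning. We are not aware of an earlier determination of the multiclass dimension on bounded inputs, even for the Euclidean norm. Our proof uses $\ell_s$ flow costs, studied in [11], and is related to the localization of electrical flows [12, 13]. Other borrowed ideas are credited where they are used.

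## 2 Preliminaries

Let $\mathcal X=\mathbb R^d$ and $\mathcal Y=[k]$ with $k\ge2$. We write $\chi_i$ for a standard basis vector, and $c,C$ for positive absolute constants. Fix a norm $\|\cdot\|$ with closed unit ball $B$ and dual norm $\|\cdot\|_*$. The perturbation is $\mathcal U(x)=x+rB$ with $0<r\le1$. The class $\mathcal H$ consists of the predictors
$$h_W(x)=\arg\max_{i\in[k]}\langle w_i,x\rangle,\qquad W=(w_1,\dots,w_k)\in(\mathbb R^d)^k,$$
with ties broken toward the smallest index. We say that $h$ *robustly fits* $(x,y)$ if $h\equiv y$ on $\mathcal U(x)$. If $h_W$ robustly fits $(x,i)$, then (1) holds.

The following are the dimensions of [1], with the shattered set restricted to $B$. Perturbed points may leave $B$.

**Definition 1** (AN- and AG-dimension on $B$). *Points $x_1,\dots,x_m$ are adversarially N-shattered if there are labels $i_e<j_e$, $e\in[m]$, such that for every choice of $y_e\in\{i_e,j_e\}$, some $h\in\mathcal H$ robustly fits all $(x_e,y_e)$. They are adversarially G-shattered if there are labels $y_e$ such that for every $T\subseteq[m]$, some $h\in\mathcal H$ robustly fits $(x_e,y_e)$ exactly when $e\in T$. The largest sizes of such subsets of $B$ are denoted by $d_N^{\mathcal U}(\mathcal H;B)$ and $d_G^{\mathcal U}(\mathcal H;B)$.*

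**Definition 2** (Smooth norm). *For $1<s\le2$ and $\kappa\ge1$, a norm is $(s,\kappa)$-smooth if, for all $u,v$,*
$$\tfrac12\big(\|u+v\|^s+\|u-v\|^s\big)\le\|u\|^s+\kappa^s\|v\|^s. \tag{2}$$

We write $s'=s/(s-1)$. The $\ell_p$ and Schatten-$p$ norms are $(p,1)$-smooth for $1<p\le2$, and $(2,\sqrt{p-1})$-smooth for $2\le p<\infty$ [17].

A *graph* has vertex set $[k]$ and $m\ge1$ edges. Parallel edges are allowed, but loops are not. An edge $e$ with endpoints $i_e<j_e$ has incidence vector $b_e=\chi_{i_e}-\chi_{j_e}$. Given weights $\omega_e>0$, the Laplacian and the transfer current matrix are
$$L=\sum_e\omega_e^2\,b_eb_e^\top,\qquad \Pi_{ef}=\omega_e\omega_f\,b_e^\top L^+b_f,$$
where $L^+$ is the pseudoinverse. The matrix $\Pi$ is an orthogonal projection of rank at most $k-1$, and $LL^+b_f=b_f$. Hence
$$\sum_{e,f}\Pi_{ef}^2\le k-1,\qquad \sum_e\Pi_{ef}\,\omega_eb_e=\omega_fb_f. \tag{3}$$

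## 3 Smooth norms and upper bounds on the AN-dimension

Our main result is the following.

**Theorem 1.** *If the norm is $(s,\kappa)$-smooth, then for all $d$, $k$ and $r$,*
$$d_N^{\mathcal U}(\mathcal H;B)\le(k-1)\Big(\frac{80\,s'\kappa}{r}\Big)^{s'}.$$
*For $s=2$, the bound improves to $256\,\kappa^2(k-1)/r^2$.*

The proof uses three lemmas. The first shows that when $m$ is much larger than $k$, some edge can be rerouted at small $\ell_s$ cost. The second finds a weighted subgraph in which every edge can. The third produces the signs of a forbidden labeling.

### 3.1 Electrical flows have few large entries

It is known that $\sum_{e,f}|\Pi_{ef}|=O(m\ln k)$ [13], improving on [12]. Interpolating this with (3) would leave a power of $\ln k$ in Theorem 1 when $s<2$, so we prove a weak-type bound instead. We use the divisible sandpile of [14]. The idea of deriving weak-type bounds from this decomposition comes from [15], which treats the Riesz transform on $\mathbb R^n$. The additional step for arbitrary graphs is the trace computation (5).

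**Lemma 1.** *For every weighted graph and every $t>0$,*
$$\#\{(e,f):|\Pi_{ef}|>t\}\le 4m/t.$$
*Consequently, for $1<s\le2$, some column of $\Pi$ has $\ell_s$ norm at most*
$$\delta:=c_s\Big(\frac{k-1}{m}\Big)^{1/s'},\qquad\text{where } c_2=1\text{ and }c_s=5s'\text{ for }s<2.$$

*Proof.* The matrix $\Pi$ is block diagonal over connected components, so for the first claim we may assume that the graph is connected. We may also assume $t>4/m$, since $\Pi$ has only $m^2$ entries. Let $\deg\in\mathbb R^k$ count the edges at each vertex, ignoring weights.

For a vertex $i$, let $\psi_i$ minimize
$$\tfrac12\psi^\top L\psi+\langle t\deg-\chi_i,\psi\rangle\qquad\text{over }\psi\ge0.$$
A minimizer exists because $L$ is positive definite on $\mathbf 1^\perp$ and $\langle t\deg-\chi_i,\mathbf 1\rangle=2mt-1>0$. Put $\mu_i=\chi_i-L\psi_i$. The optimality conditions say that $\mu_i\le t\deg$, with equality on the support of $\psi_i$. Off that support, $L\psi_i\le0$. Thus $\mu_i\ge0$ everywhere. Since its entries sum to $1$, at most $1/t$ edges meet the support of $\psi_i$.

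For any vertices $i,j$, we have $\langle\mu_i-\mu_j,\psi_i\rangle=\langle t\deg-\mu_j,\psi_i\rangle\ge0$. Adding the same inequality with $i$ and $j$ exchanged gives
$$\langle\mu_i-\mu_j,\psi_i-\psi_j\rangle\ge0. \tag{4}$$

Let $Q$ and $\Psi$ have columns $\mu_i$ and $\psi_i$, so that $I=Q+L\Psi$. Then $\Pi=S+R$, where
$$S_{ef}=\omega_e\omega_f\,b_e^\top\Psi b_f,\qquad R_{ef}=\omega_e\omega_f\,b_e^\top L^+Qb_f.$$
Each column of $S$ has at most $2/t$ nonzero entries. Since $Qb_f\perp\mathbf 1$ and $Qb_f=b_f-L\Psi b_f$, inequality (4) gives
$$\begin{aligned}\sum_eR_{ef}^2&=\omega_f^2\,(Qb_f)^\top L^+Qb_f\\&=\omega_f^2\big[(Qb_f)^\top L^+b_f-(Qb_f)^\top\Psi b_f\big]\le\omega_f^2\,b_f^\top Q^\top L^+b_f.\end{aligned}$$
Summing over $f$, and using $L^+L=I-\mathbf 1\mathbf 1^\top/k$, we obtain
$$\sum_{e,f}R_{ef}^2\le\operatorname{tr}(Q^\top L^+L)=\sum_i\mu_i(i)-1\le2mt. \tag{5}$$
So at most $2m/t$ entries of $R$ exceed $t$ in absolute value. As $S$ has at most $2m/t$ nonzero entries, the first claim follows.

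For $s=2$, the second claim follows from (3). For $s<2$, put $\tau=(k-1)/m$. Use (3) for the entries larger than $\tau$ in absolute value, and the first claim for the rest:
$$\sum_{e,f}|\Pi_{ef}|^s\le(k-1)\tau^{s-2}+\int_0^\tau st^{s-1}\frac{4m}{t}\,dt=(1+4s')\,m\,\tau^{s-1}.$$
Averaging over the $m$ columns completes the proof. $\square$

### 3.2 Reweighting and balancing

The next argument adapts the reweighting of leverage scores in [16].

**Lemma 2.** *For every graph, there are a nonempty set $F$ of edges, weights $\omega_e>0$ on $F$, and a matrix $A\in\mathbb R^{F\times F}$ whose columns have $\ell_s$ norm at most $2\delta$, such that*
$$\sum_{e\in F}A_{ef}\,\omega_eb_e=\omega_fb_f\qquad\text{for all }f\in F. \tag{6}$$

*Proof.* For positive weights on all edges, let
$$\rho_\omega(f)=\min\Big\{\|\theta\|_s:\sum_e\theta_e\omega_eb_e=b_f\Big\}.$$
Decreasing the weights cannot decrease $\rho_\omega(f)$. By (3) and Lemma 1, for every $\omega$ some edge satisfies $\omega_f\rho_\omega(f)\le\delta$.

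Start with $\omega\equiv1$. In each round, halve the weight of every edge with $\omega_f\rho_\omega(f)>2\delta$. By monotonicity, an edge that has been halved satisfies $\omega_f\rho_\omega(f)>\delta$ at all later times. Thus at every time some edge has not yet been halved. Since there are finitely many edges, some edge is never halved.

Let $F$ be the nonempty set of edges halved only finitely often. The weights outside $F$ tend to zero. From some round on, the weights on $F$ are constant, and each $f\in F$ has a representation $\omega_fb_f=\sum_e\theta_e\omega_eb_e$ with $\|\theta\|_s\le2\delta$. Take a convergent subsequence of these vectors $\theta$. The restriction of its limit to $F$ is the required column of $A$. $\square$

Random signs would make the vectors $g_e$ below small on average. This is not enough, since a predictor can put almost all of its length on the exceptional edges. We control every edge by letting the magnitudes of the coefficients vary.

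**Lemma 3.** *Let the norm be $(s,\kappa)$-smooth, let $(x_f)_{f\in F}$ be a finite family in $B$, and let the columns of $A\in\mathbb R^{F\times F}$ have $\ell_s$ norm at most $\eta>0$. There is $\lambda\in\mathbb R^F$ with all $|\lambda_e|\ge1$ such that the vectors $g_e(\lambda)=\sum_fA_{ef}\lambda_fx_f$ satisfy*
$$\|g_e(\lambda)\|\le8\kappa\eta\,|\lambda_e|\qquad\text{for all }e\in F.$$

*Proof.* For $a\ge0$, let
$$\phi(g,a)=(\|g\|-a)_+^s=\min_{\|z\|\le a}\|g-z\|^s.$$
Applying (2) to $g-z$, for a minimizing $z$, gives
$$\tfrac12\big(\phi(g+v,a)+\phi(g-v,a)\big)\le\phi(g,a)+\kappa^s\|v\|^s. \tag{7}$$
Define $\Phi(\lambda)=\sum_e\phi\big(g_e(\lambda),4\kappa\eta|\lambda_e|\big)$, and start from $\lambda\equiv1$.

Suppose that the conclusion fails at $f$. With $a=4\kappa\eta|\lambda_f|$, this means $\|g_f\|>2a$. Let $\lambda^\pm$ be obtained by replacing $\lambda_f$ with $\lambda_f\pm3\lambda_f$. Both choices at least double $|\lambda_f|$, and they change each $g_e$ by $\pm3A_{ef}\lambda_fx_f$. Since $\phi$ is nonincreasing in its second argument, (7) gives
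$$\tfrac12\big(\Phi(\lambda^+)+\Phi(\lambda^-)\big)\le\Phi(\lambda)-\big[\phi(g_f,a)-\phi(g_f,2a)\big]+(3\kappa\eta|\lambda_f|)^s.$$
The bracket equals $(\|g_f\|-a)^s-(\|g_f\|-2a)^s$, which is at least $a^s$. One of the two choices therefore lowers $\Phi$ by at least
$$(4^s-3^s)(\kappa\eta|\lambda_f|)^s\ge(\kappa\eta)^s.$$
Since $\Phi\ge0$, this can happen only finitely many times. $\square$

*Proof of Theorem 1.* Let $x_1,\dots,x_m\in B$ be adversarially N-shattered with labels $i_e<j_e$, and regard these pairs as the edges of a graph. Take $F,\omega,A$ from Lemma 2, and $\lambda$ from Lemma 3 with $\eta=2\delta$. Replacing $\lambda$ by $-\lambda$ if necessary, we may assume that some coordinate is negative.

Choose $h_W$ that robustly fits $(x_f,i_f)$ when $\lambda_f>0$, and $(x_f,j_f)$ when $\lambda_f<0$. Put $u_e=w_{i_e}-w_{j_e}$ and
$$Z=\sum_{e\in F}\omega_e|\lambda_e|\,\|u_e\|_*.$$
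If $\lambda_f<0$, then $u_f\ne0$, since otherwise $j_f$ would never be predicted. Hence $Z>0$.

The vector $u_e$ depends linearly on $b_e$, so (6) gives $\omega_fu_f=\sum_eA_{ef}\omega_eu_e$. By (1) and Lemma 3,
$$rZ\le\sum_{f\in F}\omega_f\lambda_f\langle u_f,x_f\rangle=\sum_{e\in F}\omega_e\langle u_e,g_e(\lambda)\rangle\le16\kappa\delta Z.$$
Thus $r\le16\kappa\delta$, which rearranges to $m\le(k-1)(16c_s\kappa/r)^{s'}$. $\square$

## 4 The AN-dimension under $\ell_p$ perturbations

Let the norm be $\ell_p$, with unit ball $B_p$ and dual exponent $q$. For the lower bounds we assume
$$d\ge130\ln k,\qquad 0<r\le1/128. \tag{8}$$
Some condition on $d$ is necessary. The balls around an adversarially N-shattered set are disjoint, so there are at most $(1+1/r)^d$ of them.

**Theorem 2.** *Assume (8).*

1. *For $1<p<\infty$, with constants depending only on $p$,*
$$d_N^{\mathcal U}(\mathcal H;B_p)=\Theta\big(k\min\{d,\ r^{-\max\{2,q\}}\}\big).$$
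2. *For $2\le p\le\infty$ and $d\ge r^{-10}$, with absolute constants,*
$$d_N^{\mathcal U}(\mathcal H;B_p)=\Theta\big(k\min\{p,\ln d\}/r^2\big).$$
3. *For $p=1$, we have $d_N^{\mathcal U}(\mathcal H;B_1)=\Theta(kd)$.*

The lower bounds combine copies of binary constructions. These are of a standard kind (see [2, 3]), and we prove the form we need in the Appendix.

**Lemma 4.** *Let $r\le1/128$. There are $x_1,\dots,x_D$ in the unit ball of $\ell_p^N$ such that every $\sigma\in\{\pm1\}^D$ admits $v$ with $\|v\|_q\le1$ and $\sigma_t\langle v,x_t\rangle\ge3r$ for all $t$, where*

- *(a) $D\ge c\min\{N,r^{-q}3^{-q}\}$ if $1<p\le2$, and $D=N$ if $p=1$;*
- *(b) $D\ge c\min\{N,r^{-2}\}$ if $p\ge2$;*
- *(c) $D\ge c\min\{p,\ln N\}/r^2$ if $p\ge2$ and $N\ge r^{-10}/2$.*

*Proof of Theorem 2.* The upper bounds in parts 1 and 3 follow from Theorem 1 and the bound $dk$ of [1, Corollary 1]. Theorem 1 also gives the upper bound in part 2 when $p\le\ln d$.

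When $p>p_0:=\ln d$, use the norm $\|x\|=d^{1/p-1/p_0}\|x\|_{p_0}$. It is $(2,\sqrt{p_0-1})$-smooth and satisfies $\|x\|\le\|x\|_p\le3\|x\|$. A set shattered for $\ell_p$ therefore lies in the unit ball of this norm and is shattered at radius $r/3$, so Theorem 1 applies again.

For the lower bounds, put $d_1=\lfloor d/2\rfloor\ge64\ln k$ and $N=d-d_1$. Two independent uniform sign vectors in $\mathbb R^{d_1}$ have inner product exceeding $d_1/4$ in absolute value with probability at most $2\exp(-d_1/32)\le2k^{-2}$. By a union bound and rescaling, there are $z_i,z_i^*\in\mathbb R^{d_1}$, $i\in[k]$, with
$$\|z_i\|_p=\|z_i^*\|_q=\langle z_i^*,z_i\rangle=1,\qquad|\langle z_i^*,z_j\rangle|\le\tfrac14\quad(i\ne j). \tag{9}$$

Given vectors $x_t,v_i\in\mathbb R^N$ with $\|x_t\|_p\le1$ and $\|v_i\|_q\le1$, define for $i\le\lfloor k/2\rfloor$
$$x_{i,t}=\tfrac12(z_i,x_t)\in B_p,\qquad w_{2i-1}=(z_i^*,v_i/4),\qquad w_{2i}=(z_i^*,-v_i/4). \tag{10}$$
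If $k$ is odd, set $w_k=0$. At every point of $\mathcal U(x_{i,t})$, one of the labels $2i-1,2i$ scores at least $1/2-r$. Every other label scores at most $1/8+r+(1/2+r)/4$, which is smaller. The score of $2i-1$ minus the score of $2i$ ranges over the interval with endpoints
$$\tfrac14\langle v_i,x_t\rangle\pm\tfrac r2\|v_i\|_q. \tag{11}$$

Take the points $x_t$ from Lemma 4. Choosing each $v_i$ separately, we can give every interval (11) a prescribed strict sign. Thus the $\lfloor k/2\rfloor D$ points $x_{i,t}$ are adversarially N-shattered, which proves all three lower bounds. $\square$

## 5 AG-dimension and AN-dimension differ for linear predictors

Xu and Liu separate the two dimensions using a specially constructed class. On bounded inputs, linear predictors already exhibit an unbounded ratio. A related dependence on $d$ in binary robust classification appears in [18].

**Proposition 1.** *Under (8), for every $1\le p\le\infty$,*
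$$d_G^{\mathcal U}(\mathcal H;B_p)\ge\lfloor k/2\rfloor\,(d/2-1).$$

*Proof.* Let $D=N-1$ and $\nu=\|(1,\mathbf 1/D)\|_q\le2$, where $\mathbf 1\in\mathbb R^D$. In (10), take
$$x_t=(2r\nu,\ \chi_t/2),\qquad v_i=\tfrac12(1,\ \sigma_i/D),\qquad\sigma_i\in\{\pm1\}^D.$$
Then $\|x_t\|_p\le1$ and $\|v_i\|_q=\nu/2\le1$. The lower endpoint in (11) equals $\sigma_{i,t}/(16D)$. Hence $h_W$ robustly fits $(x_{i,t},2i-1)$ exactly when $\sigma_{i,t}=1$. $\square$

For the Euclidean norm, the ratio of the two dimensions is therefore $\Omega(dr^2)$.

## 6 Mistake bounds and sample complexity

### 6.1 Online learning costs an additive $k\ln k$

Let $M_r$ be the optimal deterministic mistake bound over sequences in $B\times\mathcal Y$ that some $h\in\mathcal H$ robustly fits at radius $r$. In each round, the learner sees a point, predicts a label, and is told the true label.

A *shattered tree* is a complete binary tree with a point of $B$ at each internal node and two distinct labels on that node's outgoing edges, such that every root-to-leaf path is robustly fitted by some predictor. As in [19], the optimal mistake bound of any subclass is the largest depth of a tree that it shatters. Indeed, a shattered tree forces a mistake at every level. Conversely, at each point at most one label leaves this depth unchanged for the surviving predictors, and the learner predicts that label.

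**Theorem 3.** *For every $(2,\kappa)$-smooth norm, $M_r\le Ck(\kappa^2/r^2+\ln k)$. For $\ell_p$ with $2\le p\le\infty$, under (8) and $d\ge r^{-10}$,*
$$M_r=\Theta\big(k\min\{p,\ln d\}/r^2+k\ln k\big).$$

In particular, no mistake bound could yield Theorem 1. For the proof, we first close large gaps between the scales of $W$, in the spirit of metric compression [20]. The following lemma is proved in the Appendix.

**Lemma 5.** *Let $(w_i)_{i\in Y}$ be distinct vectors, where $Y\subseteq[k]$. There are $(w_i')_{i\in Y}$ such that, for all distinct $i,j\in Y$, we have $3/4\le\|w_i'-w_j'\|_*\le k(4k/r)^k$ and, for all $x\in B$,*
$$\langle w_i-w_j,x\rangle\ge r\|w_i-w_j\|_*\ \Longrightarrow\ \langle w_i'-w_j',x\rangle\ge\tfrac r2\|w_i'-w_j'\|_*.$$

We also use the volumetric spanner theorem [21]: every finite set in $\mathbb R^k$ admits a list of at most $12k$ of its members such that each vector in the set is a linear combination of the list, with coefficients of $\ell_2$ norm at most $1$.

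*Proof of Theorem 3.* Given $W$, let $Y$ be the set of labels that $h_W$ predicts somewhere. Their weights are distinct, so Lemma 5 applies. For a pair $f$ in $Y$, put $u_f=w'_{i_f}-w'_{j_f}$, and let $l_f$ be the least power of two that is at least $\|u_f\|_*$. Let $F$ index a volumetric spanner of the vectors $b_f/l_f$. Call $(Y,F,(l_e)_{e\in F})$ the *type* of $W$. The number $J$ of possible types satisfies $\ln J\le Ck\ln(k/r)$.

Fix a type. For each pair $f$ in $Y$, let $\theta^f$ be the solution of $\sum_{e\in F}\theta_eb_e/l_e=b_f$ with least $\ell_2$ norm. It depends only on the type, and $\|\theta^f\|_2\le l_f\le2\|u_f\|_*$ for every $W$ of this type.

Suppose that the predictors of this type shatter a tree of depth $T$. To a node with point $x$ and label pair $f$, associate
$$\xi=\big(\theta_e^f\,x/\|\theta^f\|_2\big)_{e\in F}\in(\mathbb R^d)^F.$$
Give this space the norm $(\sum_e\|\xi_e\|^2)^{1/2}$, which is $(2,\kappa)$-smooth. Each $\xi$ has norm at most $1$. Identify the labels $i_f,j_f$ with the signs $+1,-1$. By (2), we can descend the tree choosing signs so that
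$$\Big\|\sum_{t\le T}\sigma_t\xi^{(t)}\Big\|\le\kappa\sqrt T.$$
Take $W$ of this type that robustly fits the resulting path. The functional $(u_e/l_e)_{e\in F}$ has norm at most $\sqrt{12k}$. Its value on each signed term is $\sigma_t\langle u_f,x\rangle/\|\theta^f\|_2\ge r/4$. Hence $T\le192k\kappa^2/r^2$.

Each type thus has a learner with this mistake bound. Combine the $J$ learners by weighted plurality, halving the weight of each learner that errs [22]. Every mistake of the vote removes at least a quarter of the total weight, so the vote makes $O(k\kappa^2/r^2+\ln J)$ mistakes. This proves the general upper bound. The $\ell_p$ upper bound follows by the change of norm used for Theorem 2.

For the lower bound, $M_r\ge d_N^{\mathcal U}(\mathcal H;B_p)$, so it remains to prove $M_r\ge ck\ln k$. With the vectors of (9), set
$$x_{ij}=\big(\tfrac14(z_i+z_j),\ \tfrac5{32}\chi_1\big)\in B_p\quad(i\neq j),\qquad\tilde w_a=(z_a^*,-\chi_1).$$
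On $\mathcal U(x_{ij})$, the score of $\tilde w_a$ lies in $[1/64,11/64]$ if $a\in\{i,j\}$, and is negative otherwise. For a permutation $\pi$ of $[k]$, take $w_a=12^{\pi(a)}\tilde w_a$. This predictor robustly labels $x_{ij}$ by whichever of $i,j$ has larger $\pi$. Binary insertion sort now gives a shattered tree of depth $\sum_{j=2}^k\lfloor\log_2j\rfloor\ge ck\ln k$. $\square$

### 6.2 Sample complexity of robust learning

Let $R_\rho(h;\mathcal D)$ be the probability, over $(x,y)\sim\mathcal D$, that $h$ is not identically $y$ on $x+\rho B$. A distribution on $B\times\mathcal Y$ is *realizable* if $R_r(h;\mathcal D)=0$ for some $h\in\mathcal H$. We make the usual measurability assumptions.

Let $\Lambda(\epsilon)$ be the least number of labeled examples with which a proper learner attains $\mathbb E\,R_r\le\epsilon$ on every realizable distribution, given a sufficiently large finite unlabeled sample. The reductions of [10, 23] turn the preceding theorems into learning guarantees.

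**Proposition 2.** *Let $D=d_N^{\mathcal U}(\mathcal H;B)\ge2$ and $0<\epsilon\le1/8$.*

1. *For $0\le\rho<r$, a possibly improper learner using $n$ labeled examples and no unlabeled data attains $\mathbb E\,R_\rho\le M_{(r-\rho)/2}/n$ on every realizable distribution.*
2. *We have $cD/\epsilon\le\Lambda(\epsilon)\le C\min\{D\ln k,\ M_r\}/\epsilon$. The lower bound also holds for improper learners and for the standard risk $R_0$.*

*Proof.* For part 1, process the examples $(x_t,y_t)$ in order. Let $g_t(z)$ be the online learner's current prediction on $z/2$. If $g_t(z)\ne y_t$ for some $z\in x_t+\rho B$, feed it $(z/2,y_t)$. This point lies in $B$ and, by homogeneity, the target robustly fits it at radius $(r-\rho)/2$. Hence $\sum_t\mathbb E\,R_\rho(g_t)\le M_{(r-\rho)/2}$. Output a uniformly random $g_t$. When $\rho=0$, no rescaling is needed and the bound is $M_r/n$.

For part 2, we use the following result from [24]. If $P\subseteq[k]^{n+1}$ has Natarajan dimension at most $D$, there is a rule that predicts each coordinate from the others and errs on at most $CD\ln k$ coordinates of any member of $P$. Apply it to the robustly fitted labelings of the sample and the test point, listed in a canonical order. By exchangeability, the expected standard risk is at most $CD\ln k/(n+1)$. Using either this rule or part 1, the stated number of labels yields $g$ with $\mathbb E\,R_0(g)\le\epsilon/4$.

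Label the unlabeled sample by $g$. This changes the adversarial risk of each predictor by at most $R_0(g)$. The AG-dimension of $\mathcal H$ is finite, since for each label the robustly fitted points form an intersection of $k-1$ halfspaces. Finite AG-dimension implies proper agnostic robust learnability [1, Theorem 4]. With enough unlabeled points, we therefore obtain $h\in\mathcal H$ with
$$\mathbb E\,R_r(h)\le2\,\mathbb E\,R_0(g)+\epsilon/2\le\epsilon.$$

For the lower bound, take an adversarially N-shattered set of size $D$. Give one point mass $1-8\epsilon$, and divide the remaining mass equally among the others. Choose each point's label independently and uniformly from its pair. Unlabeled data reveal nothing about these choices. If $n\le(D-1)/(16\epsilon)$, each of the latter $D-1$ points is absent from the labeled sample with probability at least $1/2$. The expected standard risk is then at least $2\epsilon$. $\square$

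For example, consider $\ell_\infty$ perturbations on the cube, under (8) and with $d\ge\max\{k,r^{-10}\}$. Both $\Lambda(\epsilon)$ and the number of examples needed by a possibly improper learner for robustness at radius $r/2$ are
$$\Theta\Big(\frac{k\ln d}{r^2\epsilon}\Big).$$
For Euclidean perturbations, both are $O(k(r^{-2}+\ln k)/\epsilon)$ in every dimension.

## 7 Conclusion

On bounded inputs, the AN-dimension of linear predictors grows linearly with the number of classes, and its dependence on the radius is the same as in the binary case. The AG-dimension stays $\Omega(dk)$, and online learning incurs an additional $k\ln k$. Our sample complexity bounds are not tight in every regime. It remains open whether the additive term $k\ln k$ for $p\ge2$, and the factor $\ln k$ for $1<p<2$, can be removed from them.

## A Appendix

*Proof of Lemma 4.* (a) Take $x_t=\chi_t$ and $v=D^{-1/q}\sum_t\sigma_t\chi_t$. The margin is $D^{-1/q}$. We may therefore take $D=\min\{N,\lfloor(3r)^{-q}\rfloor\}$, or $D=N$ when $p=1$.

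(b) Let $D$ be the largest power of two not exceeding $\min\{N,(3r)^{-2}\}$. Let $H_t$ be the rows of a $D\times D$ Hadamard matrix, padded with zeros. Take
$$x_t=D^{-1/p}H_t,\qquad v=D^{-1/2-1/q}\sum_t\sigma_tH_t.$$
Since $\|\sum_t\sigma_tH_t\|_2=D$ and $q\le2$, we have $\|v\|_q\le1$. Moreover, $\sigma_t\langle v,x_t\rangle=D^{-1/2}\ge3r$.

(c) Put $\beta=48r<1$ and $n=\lfloor\min\{p,\ln N\}/(2\beta^2)\rfloor\ge1$. Let $X$ be a uniform $n\times N$ sign matrix, and let $x_t$ be its $t$-th row multiplied by $N^{-1/p}$. For fixed $\sigma\in\{\pm1\}^n$, define
$$P_j=\prod_{t\le n}(1+\beta\sigma_tX_{tj}),\qquad v=N^{-1/q}(P_1,\dots,P_N).$$
Then $P_j\ge0$, $\mathbb EP_j=1$ and $\mathbb EP_j^2\le\exp(\beta^2n)\le\sqrt N$. By the inequalities of Jensen and Hölder,
$$\mathbb E\|v\|_q\le(\mathbb EP_1^q)^{1/q}\le(\mathbb EP_1^2)^{1/p}\le\exp(1/2)<2.$$
Thus $\|v\|_q>8$ with probability less than $1/4$.

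Each $\sigma_t\langle v,x_t\rangle$ has mean $\beta$ and variance at most $N^{-1/2}$. By Chebyshev's inequality, the probability that any of them is below $\beta/2$ is at most
$$\frac{4n}{\beta^2\sqrt N}\le\frac{2\ln N}{\beta^4\sqrt N}\le\frac{20}{\beta^4N^{2/5}}\le\frac{40}{48^4}<\frac14.$$
With probability greater than $1/2$, the vector $v/8$ therefore has norm at most $1$ and margin at least $\beta/16=3r$ on every row. Some matrix $X$ consequently works for more than $2^{n-1}$ sign vectors. By Sauer's lemma, these vectors shatter a set of at least $n/2$ coordinates. The corresponding rows are the required points. $\square$

*Proof of Lemma 5.* Assume $|Y|\ge2$, as otherwise there is nothing to prove. Take a minimum spanning tree of $(w_i)_{i\in Y}$ in the dual norm, with edge lengths $l_1\le l_2\le\cdots$. Put $K=4k/r$ and define
$$l_1'=1,\qquad l_{t+1}'=l_t'\min\{K,\ l_{t+1}/l_t\},\qquad\alpha_t=l_t'/l_t.$$
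The sequence $\alpha_t$ is nonincreasing. Define $(w_i')$, up to translation, by multiplying the difference across the $t$-th tree edge by $\alpha_t$. Every pairwise distance is then at most $kK^k$.

Fix $i\ne j$, and write $u=w_i-w_j$ and $u'=w_i'-w_j'$. Let $t$ be the largest edge index on the tree path from $i$ to $j$. Minimality of the tree gives $l_t\le\|u\|_*$. Every other index $a$ on this path satisfies either $\alpha_a=\alpha_t$ or $l_a'\le l_t'/K$. In both cases, $0\le(\alpha_a-\alpha_t)l_a\le l_t'/K$. Hence
$$\|u'-\alpha_tu\|_*\le\frac{k\,l_t'}{K}\le\frac r4\,\alpha_t\|u\|_*.$$
It follows that $\|u'\|_*\ge\frac34\alpha_t\|u\|_*\ge\frac34l_t'\ge\frac34$ and $\|u'\|_*\le\frac54\alpha_t\|u\|_*$. Finally, if $x\in B$ and $\langle u,x\rangle\ge r\|u\|_*$, then
$$\langle u',x\rangle\ge\tfrac{3r}4\,\alpha_t\|u\|_*\ge\tfrac r2\|u'\|_*.\qquad\square$$
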